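# A Power Law between Word Error Rate and Perplexity for Low Bayes Error Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In speech recognition, the word error rate is observed to grow like a power of the language model perplexity, whereas existing classification error bounds are linear in its logarithm. In this work, we prove a power law for acoustic channels with random competitors. If the error on a list of $K$ equiprobable words grows like $bK^a$, then, under a low error condition, the same law bounds the error of streaming recognition from above and below. The bounds are uniform in the sequence length, the vocabulary size and the memory of the language. For a canonical family of channels they coincide asymptotically, including the intercept, and identify the relevant perplexity as a power mean of order $a$. The main step is a general result on error propagation: any recognizer that is told the true history can be replaced by one that is not, at a cost that we bound with the optimal order. We also treat offline recognition, and show that the usual model-based decision rule can violate the law.

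## I. Introduction

Perplexity (PPL) was introduced as a measure of the difficulty of a recognition task [1]. Its intended meaning is that a language of perplexity $K$ is as hard as a list of $K$ equiprobable words. Klakow and Peters [2] motivated and tested a quantitative relation to the word error rate (WER),

$$\log \mathrm{WER}\approx a\log \mathrm{PPL}+\log b. \tag{1}$$

Recent experiments with end-to-end systems find this form on separate ranges of perplexity, with slopes up to about $0.3$ [3]. Other work proposes measures of a language model (LM) that take acoustic confusions into account [4], [5].

On the analytical side, Yang, Eminyan, Schlüter and Ney [6], building on [7], [8], bounded the error linearly by the cross-entropy. They left open whether upper and lower bounds, under additional constraints on the distributions, can establish (1).

The obstacle is error propagation. Perplexity is measured on the true history, which a recognizer never sees, and after one wrong word an LM with unbounded memory may behave arbitrarily. We overcome this obstacle by a constraint on the acoustic confusions, without restricting the memory of the language or of the LM. Our contributions are the following:

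- We remove access to the true history from any recognizer, for every individual text, at a cost of optimal order (Theorems 1 and 2).
- We show that a power law for word lists implies upper and lower power laws for general languages (Theorems 3 and 4).
- For a canonical channel, we obtain the exact asymptotic law, and show that every streaming recognizer is subject to it for an implicit LM (Theorem 5).

## II. Statistical Measures

Let $c_1^N$ be a text over a finite vocabulary $\mathcal C$, with true distribution $pr$, which we call the language. Write $h_n=c_1^{n-1}$. An LM assigns a distribution $q_h$ on $\mathcal C$ to each history $h$. We put $q_n=q_{h_n}(c_n)$, and assume $q_n>0$ in all upper bounds. Logarithms are natural, and $\langle\cdot\rangle$ is the average over $n$ and over $c_1^N\sim pr$. The ordinary perplexity and the *perplexity of order $a$* are

$$\mathrm{PPL}=\exp\langle-\log q_n\rangle,\qquad \mathrm{PPL}_a=\langle q_n^{-a}\rangle^{1/a}.$$

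The latter is nondecreasing in $a$ and tends to $\mathrm{PPL}$ as $a\to0$. We write $\mathrm{PPL}_*$ for the ordinary perplexity of $q=pr$.

Each word $c_n$ produces an observation $X_n$. Except in Theorem 1, the channel is memoryless and known, which corresponds to the perfect acoustic model of [6]. As in [6], the error is measured position by position:

$$\overline E=\langle P(\hat c_n\ne c_n)\rangle .$$

The edit distance is at most the Hamming distance, so all upper bounds also hold for the WER. We distinguish three kinds of recognizers, each of which may randomize:

- An *offline* recognizer computes $\hat c_n$ from $X_1^N$.
- A *streaming* recognizer computes $\hat c_n$ from $X_1^n$.
- A *teacher-forced* recognizer $\delta$ is told $h_n$ and outputs $\delta_{h_n}(X_n)$. We denote by $e_h(c)$ the error probability of $\delta_h$ when $c$ is spoken.

Their Bayes errors are $\overline E_*$, $\overline E_*^{\rm s}$ and $\overline E_*^{\rm tf}$. Given $h_n$, the past observations are independent of $(c_n,X_n)$. Every streaming recognizer therefore has the same error probabilities as some teacher-forced one, and $\max(\overline E_*,\overline E_*^{\rm tf})\le\overline E_*^{\rm s}$.

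From $X_n$, the acoustic model computes a score $S_n(c)\in(0,\infty)$ for each word, where a small score indicates a good fit. Let $\sigma_n=S_n(c_n)$. Our constraint is that, for each fixed text, the scores of wrong words are valid $p$-values:

$$P\big(S_n(c)\le s\mid X_1^{n-1},\sigma_n\big)\le s\qquad(c\ne c_n,\ s>0). \tag{2}$$

Under the same conditioning, every distribution $m$ on $\mathcal C$ then satisfies

$$\mathbb E\,\#\{c\ne c_n:\ S_n(c)/m(c)\le y\}\le y\qquad(y>0). \tag{3}$$

The *race rule* for $m$ outputs $\arg\min_c S_n(c)/m(c)$. It is a form of the exponential race underlying the Poisson matching lemma [9]. By (3), its conditional error probability is at most $\min(1,\sigma_n/m(c_n))$.

## III. Classification Error Bounds

### A. Existing Error Bounds

For the model-based decision rule and a Bayes error of at most $t$, the bound of [6] reads

$$H(pr,q)\ge\log(2-2t)\,\overline E_q+\text{const}.$$

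Here $H(pr,q)$ is the cross-entropy of the whole sequence, which is $N\log\mathrm{PPL}$ in our notation. Mistake bounds for online learning from noisy labels [10], [11] are likewise expressed through the logarithm of the number of hypotheses. Bounds of this kind do not produce the exponent or the intercept in (1).

Like [10], [11], we use multiplicative weights [12]. Our updates are designed so that the true history pays only for the *acoustic confusability* of each word, instead of its whole description length $-\log q_n$.

### B. Error Bound with Constraints on the Scores

The first bound assumes only (2). In particular, the noise may be unknown and may occur in bursts.

**Theorem 1.** *For every LM $q$, there is a streaming recognizer, using only $q$ and the scores, such that for every text*

$$\sum_{n=1}^NP(\hat c_n\ne c_n)\le14\sum_{n=1}^N\mathbb E\log\Big(1+\frac{\sigma_n}{q_n}\Big).$$

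Both recognizers in this section maintain a distribution $w$ on histories, starting from the empty history. We drop the position index where possible, and a bar on a quantity indexed by $h$ denotes its average under $w$. After each observation, the weights become

$$w(hc)=w(h)\,M_h\,\mu_h(c),\qquad \mu_h(c)=\frac{(q_h(c)/S(c))^2}{\sum_{c'}(q_h(c')/S(c'))^2}. \tag{4}$$

The factors $M_h$ will be chosen with $\bar M=1$, so that $w$ remains a distribution. They will also be bounded below by a positive constant.

**Lemma 1.** *For every text, $\sum_n\mathbb E\log M_{h_n}\le5\sum_n\mathbb E\log(1+\sigma_n/q_n)$.*

*Proof.* The final weight of the true text is at most one. Hence it suffices to prove, conditionally on the past and on $\sigma_n$, that

$$\mathbb E[-\log\mu_{h_n}(c_n)]\le5\log(1+z),\qquad z=\sigma_n/q_n .$$

Let $y_i$ range over the finite ratios $S(c)/q_{h_n}(c)$ with $c\ne c_n$. Then $-\log\mu_{h_n}(c_n)=\log(1+z^2\sum_iy_i^{-2})$. By (3), $\mathbb E\sum_i\phi(y_i)\le\int_0^\infty\phi$ for every nonincreasing $\phi\ge0$.

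For $z\le1$, subadditivity of $\log(1+\cdot)$ gives the bound

$$\int_0^\infty\log(1+z^2/y^2)\,dy=\pi z\le5\log(1+z).$$

For $z\ge1$, we use

$$1+z^2\sum_iy_i^{-2}\le\Big(1+z^2\sum_i\min(1,y_i^{-2})\Big)\prod_i\max(1,y_i^{-2}).$$

With Jensen's inequality, this gives the bound $\log(1+2z^2)+2$. This is less than $5\log(1+z)$ at $z=1$, and it has the smaller derivative for $z\ge1$. ∎

*Proof of Theorem 1.* The recognizer draws $h\sim w$ and applies the race rule for $q_h$. For the update, put

$$Z_h=\min_c\frac{S(c)}{q_h(c)},\qquad\psi_h=e^{-2\min(1,Z_h)},\qquad M_h=\psi_h/\bar\psi .$$

Condition on the past and on $\sigma_n$, and let $\ell_h=\min(1,\sigma_n/q_h(c_n))$. The error probability is at most $\bar\ell$. For $y<\ell_h$, (3) gives $P(Z_h>y)\ge1-y$. Since the following integrand is decreasing,

$$\mathbb E(1-\psi_h)\ge\int_0^{\ell_h}2e^{-2y}(1-y)\,dy\ge\alpha\ell_h,\qquad\alpha=\frac{1+e^{-2}}2 .$$

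From $-\log\bar\psi\ge1-\bar\psi$ we obtain $\mathbb E\log M_{h_n}\ge\alpha\bar\ell-2\ell_{h_n}$. Now apply Lemma 1, using $\ell_{h_n}\le\log(1+\sigma_n/q_n)/\log2$ and $(5+2/\log2)/\alpha<14$. ∎

### C. Refined Bound for Low Error Conditions

To determine the intercept in (1), we need leading constant one. From now on the channel is memoryless, and the distribution of the correct score $\sigma$ does not depend on the spoken word. Define

$$f(x)=\mathbb E\min(1,\sigma/x),\qquad G(x)=\mathbb E\log(1+\sigma/x).$$

The function $f$ decreases continuously from $f(0)=1$ to $0$. For $x,x',K>0$,

$$f(x)\le\max(1,x'/x)\,f(x'),\qquad f(Kx)\le\frac{G(x)}{\log(1+K)}. \tag{5}$$

**Theorem 2.** *Let $q$ be an LM, $\delta$ a teacher-forced recognizer, $B\ge1$, and $I\subseteq\{1,\dots,N\}$. There is a streaming recognizer such that for every text*

$$\sum_{n\in I}P(\hat c_n\ne c_n)\le\sum_{n\in I}e_{h_n}(c_n)+\frac{25}B\sum_{n=1}^NG(q_n)+3\,\#\{n:f(q_n)>e^{-12B}\}. \tag{6}$$

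The idea is to let the true history gain $B$ units of log-weight for each excess error. If the mixture of histories already predicts the spoken word well, all error probabilities are small, and the weights are updated by these probabilities. Otherwise, the true history is rewarded for predicting a word that the mixture missed.

*Proof.* At positions outside $I$, set $M_h=1$. For positions in $I$, let $L=2e^B$ and $R=e^{4B}$, so that $R\ge2BL+12$. Choose $u>0$ with $f(u)=R^{-2}$. Put

$$r=\sum_hw(h)q_h,\qquad m_h=\tfrac12(q_h+r).$$

Call a word $c$ *common* if $r(c)>u$, and *rare* otherwise.

*Decision.* The rule $d_h$ outputs $c$ if $m_h(c)/S(c)>L\,m_h(c')/S(c')$ for all $c'\ne c$. If no word dominates in this sense, it follows $\delta_h$. The recognizer draws $h\sim w$ and applies $d_h$.

Let $\ell_h(c)$ be the error probability of $d_h$ when $c$ is spoken. It can be computed from the channel. An error requires that $\delta_h$ errs or that a wrong word dominates. It also requires that $c$ does not dominate. By (3) and (5), these two facts give

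$$\ell_h(c)\le e_h(c)+f(Lm_h(c))\le e_h(c)+G(q_h(c))/B, \tag{7}$$

$$\ell_h(c)\le f(m_h(c)/L)\le Lf(m_h(c)).$$

Define $\lambda_h(c)=B\ell_h(c)+6f(m_h(c))$. Then $\lambda_h(c)\le R\min\{f(r(c)),f(q_h(c))\}$. For common words, it follows that

$$\lambda_h(c)\le1/R,\qquad\lambda_h(c)^2\le f(q_h(c)). \tag{8}$$

*Update.* Let $A$ be the event that some common word has $S(c)/r(c)\le1/4$. On $A$, let $\tilde c$ be a common word with the smallest such ratio. Put

$$T_h=\frac1u\sum_{c\text{ rare}}q_h(c)\,\mathbf 1\{S(c)\le u\},\qquad M_h=\begin{cases}\dfrac{1-\lambda_h(\tilde c)}{1-\bar\lambda(\tilde c)}&\text{on }A,\\[3mm]\dfrac{1+T_h}{1+\bar T}&\text{otherwise.}\end{cases}$$

The first case is an update of the Prod type [13]. On $A$, (8) implies

$$\log M_h\ge-2/R,\qquad\log M_h\ge\bar\lambda(\tilde c)-\lambda_h(\tilde c)-\lambda_h(\tilde c)^2. \tag{9}$$

Now condition on the past, and write $c=c_n$ and $M=M_{h_n}$. The error probability at this position is $\bar\ell(c)$.

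*Case 1: $c$ is common.* Let $\varphi=f(r(c))$. If $\sigma\le r(c)/4$, then $A$ occurs, and $\tilde c\ne c$ has conditional probability at most $\sigma/r(c)$. Hence the event $A\cap\{\tilde c=c\}$ fails with probability at most $\mathbb E\min(1,4\sigma/r(c))\le4\varphi$.

The complement of $A$ is contained in $\{\sigma>r(c)/4\}$, which also has probability at most $4\varphi$. All rare words are wrong, so $\mathbb E[\bar T\mid\sigma]\le1$. By Jensen's inequality, the complement of $A$ contributes at least $-4\varphi\log2$ to $\mathbb E\log M$. Together with (8) and (9), this gives

$$\mathbb E\log M\ge\bar\lambda(c)-\lambda_{h_n}(c)-f(q_n)-(4\log2+12/R)\,\varphi .$$

The last bracket is less than $3$. By (5), Jensen's inequality and $\bar m=r$,

$$\sum_hw(h)f(m_h(c))\ge\sum_h\frac{w(h)\,\varphi}{1+m_h(c)/r(c)}\ge\frac\varphi2 .$$

Thus $\bar\lambda(c)\ge B\bar\ell(c)+3\varphi$. Moreover, $\lambda_{h_n}(c)\le B\ell_{h_n}(c)+12f(q_n)$. Using (7) and $13f\le19G$, we conclude that

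$$\mathbb E\log M\ge B\big(\bar\ell(c)-e_{h_n}(c)\big)-20\,G(q_n).$$

*Case 2: $c$ is rare.* All common words are wrong, so $P(A\mid\sigma)\le1/4$. We also have $\mathbb E\bar T\le r(c)/u+1\le2$ and $P(\sigma>u)\le f(u)=R^{-2}$. When $\sigma\le u$, we have $T_{h_n}\ge q_n/u$. Therefore

$$\mathbb E\log M\ge\tfrac34(1-R^{-2})\log(1+q_n/u)-\log3-\frac1{2R}.$$

This is always at least $-2$. If $f(q_n)\le e^{-12B}$, then (5) and $f(u)=e^{-8B}$ give $q_n/u\ge e^{4B}$. The right side is then at least $2.9B-1.2\ge B$.

*Summation.* Since $\bar\ell(c)\le1$, both cases yield

$$\mathbb E\log M_{h_n}\ge B\big(\bar\ell(c_n)-e_{h_n}(c_n)\big)-20\,G(q_n)-3B\,\mathbf 1\{f(q_n)>e^{-12B}\}.$$

Take expectations, sum over $n\in I$, apply Lemma 1 and divide by $B$. ∎

### D. Tightness of the Bound

The term $G/B$ in (6) cannot be improved by more than a constant factor. Take integers $24\le m\le M$ with $M\ge2e^{12}$. A word is a pair $c_n=(v_n,k_n)\in\mathbb Z_M^m\times\mathbb Z_M$. The $v_n$ are independent and uniform, and

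$$k_n=\sum_{j=1}^mv_{n-j}(j),$$

where terms with $n-j\le0$ are omitted. For $q=pr$ we have $q_n=M^{-m}$.

Let the scores be independent and exponential, with mean one for wrong words. With probability $1/M$ the position is marked as erased, and $\sigma$ has mean one as well. Otherwise, $\sigma$ has mean $1/|\mathcal C|$. Then

$$f(q_n)\le2/M,\qquad G(q_n)\le(m\log M+2)/M .$$

For $B=\frac1{12}\log(M/2)$, the last term of (6) vanishes and $G(q_n)/B\le15m/M$. The teacher-forced race rule has error at most $2/M$.

Now let $n>m$. With probability at least $m/(2M)$, some position $n-j$ with $1\le j\le m$ is erased. The symbol $v_{n-j}(j)$ occurs only in $c_{n-j}$ and in $k_n$, so $c_n$ is then uniform on $\mathcal C$ given $X_1^{n-1}$. The best decision is the word with the smallest score, and its error is at least $(|\mathcal C|-1)/(2|\mathcal C|-1)\ge1/3$. Every streaming recognizer thus has error at least $m/(6M)$ at position $n$. This exceeds the teacher-forced error by at least $m/(12M)\ge G(q_n)/(180B)$.

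## IV. The Power Law between Word Error Rate and Perplexity

### A. Channels with Random Competitors

We now let the observation consist of the scores and of side information $\xi$ that is independent of the spoken word. The wrong scores are independent standard exponential variables, independent of $(\sigma,\xi)$. Given $\xi$, the correct score has a density $\gamma_\xi(s)e^{-s}$ with $\gamma_\xi$ nonincreasing. Condition (2) holds, and the likelihood of a word $c$ is proportional to $\gamma_\xi(S(c))$.

This model arises when, at each position, the words receive independent acoustic templates from a common distribution. In that case $\xi$ is the signal, and $1-e^{-S(c)}$ is the probability that a fresh template fits it better than the template of $c$, with ties broken at random. Random competitors were used experimentally in [4].

Define the *word list curve*

$$F(K)=\mathbb E\big[1-e^{-(K-1)\sigma}\big],\qquad K\ge1.$$

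For integer $K$, this is the Bayes error for $K$ equiprobable words; compare [14]. The teacher-forced race rule for $q$ has error exactly $F(1/q_n)$.

Independent words from a list of size $K$ form a language with perplexity $K$ and error $F(K)$. A power law for $F$ is therefore necessary for any general law of the form (1). We show that it is also sufficient, in the following sense.

### B. Upper and Lower Bounds

Fix $0<a\le1$ and $b>0$, and put $\Lambda=b\,\mathrm{PPL}_a^a$. For a threshold $t\in(0,1)$, our *low error condition* is

$$\big\langle(b\,q_n^{-a})^2\big\rangle\le t\,\big\langle b\,q_n^{-a}\big\rangle=t\Lambda. \tag{10}$$

It holds, for example, if the predicted error $bq_n^{-a}$ of every word is at most $t$. The error without an LM need not be small.

**Theorem 3.** *Suppose that $F(K)\le bK^a$ for all real $K\ge1$, and let $q$ be any LM.*

*(i) The recognizer of Theorem 1 has $\overline E\le84\Lambda/a$ for every language.*

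*(ii) For every $t\in(0,1)$ and every teacher-forced recognizer $\delta$, there is a streaming recognizer such that, for every language satisfying (10),*

$$\overline E\le\overline E(\delta)+\eta\Lambda,\qquad\eta=\frac{5000}{a\log(1/t)}.$$

*The same holds if both errors count only the positions in a given set $I$.*

With the race rule and the teacher-forced Bayes rule as $\delta$, respectively, we obtain

$$\overline E\le\langle F(1/q_n)\rangle+\eta\Lambda\le(1+\eta)\,b\,\mathrm{PPL}_a^a, \tag{11}$$

$$\overline E_*^{\rm tf}\le\overline E_*^{\rm s}\le\overline E_*^{\rm tf}+\eta\Lambda .$$

The recognizer in (11) does not depend on $pr$, and $q$ need not be close to $pr$. The constants are not optimized, and part (ii) is intended for the limit $t\to0$.

*Proof.* Let $0<x\le1$. From $\min(1,z)\le2(1-e^{-z})$ we get

$$f(x)\le2F(1+1/x)\le4bx^{-a}.$$

The function $s-2(1-e^{-s})$ has mean zero under the density $e^{-s}$ and changes sign once, from negative to positive. Since $\gamma_\xi$ is nonincreasing, $\mathbb E\sigma\le2F(2)\le4b$. By Frullani's integral,

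$$G(x)=\int_0^\infty F(1+v/x)\,e^{-v}\,\frac{dv}v .$$

For $v\le x$, use $F(1+v/x)\le(v/x)\,\mathbb E\sigma$. For $v>x$, use $F(1+v/x)\le b(2v/x)^a$. This gives

$$G(x)\le4b+2\Gamma(a)\,bx^{-a}\le6bx^{-a}/a,$$

and Theorem 1 proves (i).

If $t>e^{-25}$, then (ii) follows from (i). Otherwise apply Theorem 2 with $B=\frac1{25}\log(1/t)$. By Markov's inequality and (10), the expected fraction of positions with $f(q_n)>e^{-12B}$ is at most $16e^{24B}t\Lambda\le16\Lambda/B$. The excess error is thus at most $(150/a+48)\Lambda/B\le\eta\Lambda$. ∎

**Theorem 4.** *Let $0\le\rho\le1$, and suppose that $F(K)\ge(1-\rho)bK^a-b$ for all integers $K\ge1$ with $bK^a\le\sqrt t$. If some LM satisfies (10), then*

$$\overline E_*^{\rm s}\ge\overline E_*^{\rm tf}\ge(1-\rho)\,\kappa_a\,b\,\mathrm{PPL}_*^a-b-3\sqrt t\,\Lambda,\qquad\kappa_a=\frac{1+a}{e\,a\,\Gamma(1+1/a)^a}.$$

For example, $\kappa_1\approx0.74$, $\kappa_{1/2}\approx0.78$ and $\kappa_{1/4}\approx0.83$.

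*Proof.* For every integer $K\ge1$, the hypothesis implies

$$F(K)\ge(1-\rho)bK^a-b-b^2K^{2a}/\sqrt t, \tag{12}$$

since the right side is negative when $bK^a>\sqrt t$.

Fix a history $h$, and sort the true conditional probabilities as $p_1\ge p_2\ge\cdots$. Let $J$ take the value $k$ with probability $k(p_k-p_{k+1})$. Then $p$ is the mixture of the uniform distributions on its $J$ most probable words. The Bayes error is concave in the prior, so it is at least $\mathbb EF(J)$.

Given $J$, let $Y$ be uniform on $[0,J]$. Its density is $p_{\lceil y\rceil}$, so its differential entropy is $H(p)$. As in bounds for guessing [15], [16], we compare with the maximum entropy density, which is proportional to $e^{-\beta y^a}$. This gives

$$H(p)\le\log\Gamma(1+1/a)+\tfrac1a\log(e\,a\,\mathbb EY^a).$$

Hence $\mathbb EJ^a=(1+a)\,\mathbb EY^a\ge\kappa_ae^{aH(p)}$. Moreover,

$$\mathbb EJ^{2a}=(1+2a)\,\mathbb EY^{2a}\le3\sum_kp_kk^{2a}\le3\sum_cp(c)\,q_h(c)^{-2a}.$$

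The last step holds because sorting by $p$ minimizes the moments of the rank, and the rank of $c$ under $q_h$ is at most $1/q_h(c)$. Insert these bounds in (12) and average over histories. Jensen's inequality and (10) finish the proof. ∎

The two theorems give (1) for the ordinary perplexity. Take $q=pr$, and suppose that the surprisal has bounded spread, in the sense that $\mathrm{PPL}_{2a}\le e^v\,\mathrm{PPL}$. Then (10) holds with $t=e^{2av}b\,\mathrm{PPL}^a$. For fixed $a$ and $v$, as $t,\rho\to0$,

$$(\kappa_a-o(1))\,b\,\mathrm{PPL}^a-b\ \le\ \overline E_*^{\rm s}\ \le\ (e^{av}+o(1))\,b\,\mathrm{PPL}^a. \tag{13}$$

Apart from the offset $b$, all such languages therefore lie in a strip of slope $a$ and height $av+\log(1/\kappa_a)$ in the log-log plane.

### C. Exact Form of the Law

For $0<a<1$, define the *power law channel* as the channel without side information and with

$$\gamma(s)=\nu\max(s,\varepsilon)^{-1-a},\qquad\nu=\frac{ab}{\Gamma(1-a)},$$

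where $\varepsilon$ normalizes the density $\gamma(s)e^{-s}$. From $1\le\int_0^\infty\gamma=\nu\varepsilon^{-a}(1+1/a)$ we get $\varepsilon^a\le2b$. The identity

$$\int_0^\infty(e^{-s}-e^{-Ks})\,\nu s^{-1-a}\,ds=b(K^a-1)$$

shows that $F(K)\le b(K^a-1)$. Since $e^{-s}-e^{-Ks}\le Ks$ and $\Gamma(2-a)\ge1/2$, it also shows that, for $y\ge\varepsilon$,

$$\mathbb E\big[(1-e^{-(K-1)\sigma})\mathbf 1\{\sigma>y\}\big]\ge bK^a\big(1-2a(Ky)^{1-a}\big)-b. \tag{14}$$

Taking $y=\varepsilon$, we see that this channel satisfies the hypotheses of Theorems 3 and 4, with $\rho\to0$ as $t\to0$.

**Theorem 5.** *Fix $a\in(0,1)$ and consider the power law channel.*

*(i) Let $\tau>0$ be sufficiently small, depending only on $a$, and put $\rho=6a(2\tau)^{(1-a)/a}$. For every streaming or teacher-forced recognizer, there is an LM $q$ such that, for every text and every position,*

$$P(\hat c_n\ne c_n)+b\ge\min\{\tau,\ (1-\rho)\,b\,q_n^{-a}\}.$$

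*(ii) For any language, the LM $q_h^*(c)\propto pr(c\mid h)^{1/(1+a)}$ minimizes $\mathrm{PPL}_a$. If it satisfies (10), then, with $\mathrm{PPL}_a$ evaluated for $q^*$,*

$$\log(\overline E_*^{\rm s}+b)=a\log\mathrm{PPL}_a+\log b+O\Big(\frac1{\log(1/t)}\Big)\qquad(t\to0). \tag{15}$$

*The implied constant depends only on $a$.*

Part (i) is the converse of (11). Every LM yields a recognizer that attains the law, and every streaming recognizer yields an LM whose law it cannot beat. This parallels the correspondence between distributions and prefix codes. The exponent $1/(1+a)$ is familiar from coding with exponential costs [17] and from guessing [18].

*Proof.* (i) By Section II, we may assume that the recognizer is teacher-forced. Fix a history, and write $e(c)$ for the error probabilities. Put

$$\mathcal A=\{c:e(c)+b\le\tau\},\qquad y(c)=\Big(\frac b{e(c)+b}\Big)^{1/a},\qquad Z=\sum_{c\in\mathcal A}y(c).$$

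Take $\tau$ so small that $\rho\le1-2^{-a}$. We claim the Kraft-type inequality $Z\le(1-\rho)^{-1/a}$, whose right side is at most $2$.

Suppose that it fails. Since $y(c)\le1$, we can delete words from $\mathcal A$ so that it still fails and $Z\le3$. Let $m=y/Z$ on $\mathcal A$, and let $\omega=3(2\tau)^{1/a}$. Then

$$m(c)\ge\tfrac13(b/\tau)^{1/a}\ge\varepsilon/\omega\qquad(c\in\mathcal A).$$

For the prior proportional to $m^{1+a}$ on $\mathcal A$, the Bayes rule minimizes $\max(S(c),\varepsilon)/m(c)$. Denote its error probabilities by $e_*(c)$. By its optimality, some $c\in\mathcal A$ has $e(c)\ge e_*(c)$.

Let this word be spoken. If $\sigma>\omega m(c)$, then $\varepsilon/m(c')<\sigma/m(c)$ for every $c'\in\mathcal A$. On this event, the Bayes rule errs whenever the race rule for $m$ does. Applying (14) with $K=1/m(c)$ and the cutoff $\omega m(c)$ gives

$$e(c)+b\ge(1-\rho)\,b\,m(c)^{-a}=(1-\rho)Z^a\,(e(c)+b).$$

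This contradiction proves the claim. Consequently, there is a distribution $q_h$ with $q_h(c)\ge(1-\rho)^{1/a}y(c)$ on $\mathcal A$. These distributions form the required LM.

(ii) Fix a history, and write $p$ for the true conditional distribution. Put $D=(\sum_cp(c)^{1/(1+a)})^{1+a}$. Then $p=D(q^*)^{1+a}$ and $\sum_cp(c)q^*(c)^{-a}=D$. For any distribution $q$, any $T>0$ and any word with $p>0$, convexity of $x^{-a}$ gives

$$\min(T,q^{-a})+a\,q\,(q^*)^{-1-a}\ge\min\big(T,(1+a)(q^*)^{-a}\big)\ge(1+a)(q^*)^{-a}-\frac{(q^*)^{-2a}}T .$$

The last step uses $\min(T,x)\ge x-x^2/(4T)$. Multiplying by $p$ and summing, we obtain

$$\sum_cp(c)\min(T,q(c)^{-a})\ge D-\frac1T\sum_cp(c)\,q^*(c)^{-2a}.$$

Letting $T\to\infty$ proves that $q^*$ is optimal. Now take $\tau=\sqrt t$, $T=\tau/b$ and the LM from (i). With $\Lambda$ evaluated for $q^*$, (10) gives

$$\overline E_*^{\rm s}+b\ge\overline E_*^{\rm tf}+b\ge(1-\rho)(1-\sqrt t)\,\Lambda .$$

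On the other hand, (11) and $F(K)\le b(K^a-1)$ give $\overline E_*^{\rm s}+b\le(1+\eta)\Lambda$. ∎

Theorem 5 also shows that the condition on the spread in (13) is needed. Take independent words with mass $1/2$ on one word and mass $1/2$ spread evenly over $K^2$ others. Then $\mathrm{PPL}_*=2K$, whereas the limit of $(\overline E_*^{\rm s}+b)/b$ as $b\to0$ is at least $K^{2a}/2$.

### D. Error Bound for Offline Recognition

All upper bounds hold for offline recognizers as well. The lower bounds change, because the right context can be used. Let $\overline E_*^{\rm two}$ be the Bayes error when $c_n$ is decided from $X_n$ and all other true words.

**Corollary 1.** *Suppose that $F(K)\le bK^a$ and that $pr$ is a Markov chain of order $m$, not necessarily homogeneous. For $j=0,\dots,m$, reorder the text so that the positions $n\equiv j\pmod{m+1}$ come last. If in each order some LM satisfies (10) with $\Lambda\le\Lambda'$, then*

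$$\overline E_*^{\rm two}\le\overline E_*\le\overline E_*^{\rm two}+(m+1)\,\eta\Lambda'.$$

*Proof.* Given the other words, their observations are independent of $(c_n,X_n)$. This proves the lower bound. In order $j$, let $I$ be the set of positions that come last. The history of each $n\in I$ contains its $m$ neighbors on both sides. By the Markov property, the teacher-forced Bayes rule at $n$ is therefore the two-sided Bayes rule. Apply Theorem 3(ii) with this set $I$, and sum over $j$. ∎

The lower bounds in Theorems 4 and 5 were proved separately for each context, and the error formula of the race rule holds in each context too. They therefore apply to $\overline E_*^{\rm two}$, with perplexities computed from the two-sided conditional probabilities.

The one-sided perplexity gives no corresponding offline lower bound. For example, draw uniform words from a list of size $K$ and say each of them twice. Then $\mathrm{PPL}_*=\sqrt K$ and $\overline E_*^{\rm two}=0$. Corollary 1 with uniform LMs gives $\overline E_*=o(b)$ as $b\to0$.

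### E. The Model-Based Decision Rule

For $q=pr$, the model-based rule studied in [6] is the Bayes rule, so it obeys (11). For a mismatched LM it can fail to do so, which is why Section III constructs different recognizers.

Consider the power law channel with $\mathcal C=\{0,1\}$ and small $b$. Under $q$, the first word is uniform. If it is $0$, all later words are independent and uniform. If it is $1$, the text is $c'=1\,0^{N-k-1}1^k$. Let the spoken text be $0^N$. All its perplexities equal $2$, so Theorem 3(i) gives a recognizer with error $O(b/a)$.

In the posterior log-odds of $c'$ against all other texts, each position $n\ge2$ contributes the independent term

$$\log\frac{2\gamma(S_n(c_n'))}{\gamma(S_n(0))+\gamma(S_n(1))}.$$

If $c'_n=0$, its mean is the mutual information of the two-word task. This is at least $1/2$ for small $b$, by Fano's inequality and $F(2)\le b$. If $c'_n=1$, the term is at least $-2\log\max(1,S_n(1)/\varepsilon)$, so its mean is at least $-J$, where $J=2\log(1+1/\varepsilon)\ge1$.

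Take $k=\lfloor N/(5J)\rfloor$. By the law of large numbers, the posterior probability of $c'$ tends to one as $N\to\infty$. Both the position-wise and the sentence-level rule then output $c'$, and their limiting error is $1/(5J)$. The normalization of $\gamma$ gives $\nu\varepsilon^{-a}\le e$, so $J=O(\log(1/b))$ for fixed $a$. Thus, at perplexity $2$, the model-based rule can have an error of order $1/\log(1/b)$, although order $b$ is attainable with the same LM.

## V. Conclusion

For channels with random competitors, we derived the upper and lower bounds on the power law that were asked for in [6]. Its slope is the exponent of the word list curve. Under low error conditions, error propagation does not affect the leading term, whatever the length of the text or the memory of the LM. For the power law channel, the law is asymptotically exact in the perplexity of order $a$.

The lower bounds concern the position-wise error, word boundaries are assumed known, and our recognizers keep exponentially many histories. Some constraint on the confusions is unavoidable: a language that repeats one of two exact homophones has perplexity tending to one and error $1/2$. Efficient search and weaker constraints for a fixed pronunciation lexicon remain open.
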